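# A GLIVENKO–CANTELLI CRITERION AND EXACT STRONG LAWS FOR FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

We characterize the locally finite measures on the lower half of the unit square under which the region above the diagonal and below the uniform empirical distribution function has mass tending to zero almost surely. This gives a necessary and sufficient condition for linear functions of the order statistics of an i.i.d. sample from $F$ to obey the strong law for all scores under an integrable envelope $B$. Both $B$ and $F$ are arbitrary, subject to $\int B|F^{-1}|<\infty$. Companion criteria cover Winsorized statistics, and trimmed statistics with nonintegrable scores applied to functions vanishing at the endpoint.

## 1. Introduction

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent uniform $(0,1)$ rv's. The sample $\xi_1,\dots,\xi_n$ has empirical df $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$, and $\Gamma_n^{-1}(t)=\xi_{ni}$ for $(i-1)/n<t\le i/n$. Given a function $g$ and score functions $J_n$, put $c_{ni}=n\int_{(i-1)/n}^{i/n}J_n$ and

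$$T_n=\frac1n\sum_{i=1}^n c_{ni}\,g(\xi_{ni})=\int_0^1J_n\,g(\Gamma_n^{-1}),\qquad \mu_n=\int_0^1J_n\,g. \tag{1}$$

Integrals with no differential are taken with respect to Lebesgue measure. If $g=Q\equiv F^{-1}$, then $T_n$ is a linear combination of the order statistics of a sample from the df $F$.

Wellner [12] showed that $\int_0^1 1/h<\infty$ is the exact condition for the Glivenko–Cantelli theorem with weight $1/h$. He deduced that $T_n-\mu_n\to0$ with probability one (w.p. 1) when $|J_n|$ and $|g|$ are bounded near $0$ by multiples of $t^{-b}$ and $t^{-1+b+\delta}$, with similar bounds near $1$ and a condition on the variation of $g$. Van Zwet [10] proved a strong law under integrability conditions alone, pairing $J_n\in L_p$ with $g\in L_q$. His theorem was carried over to ergodic sequences in [3] and [1].

The closest earlier work is that of Mason [7], who found necessary and sufficient conditions for certain classes of these statistics, and of Norvaiša [9], who derived sufficient as well as necessary conditions from laws of large numbers in function spaces. To my knowledge there has been no criterion valid for arbitrary weights and arbitrary $F$.

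Theorem 3 below provides one. Let $B\ge0$ be integrable on $(0,1)$, let $X$ have df $F$, and suppose that $\int_0^1B|Q|<\infty$. Take $g=Q$. Then $T_n-\mu_n\to0$ w.p. 1 for all measurable scores with $|J_n|\le B$ if and only if

$$\sum_n\Big\{P\Big(X^-\int_0^{1/n}B>\varepsilon\Big)+P\Big(X^+\int_{1-1/n}^1B>\varepsilon\Big)\Big\}<\infty\quad\text{for every }\varepsilon>0 \tag{2}$$

and, with $d_u(t)=\frac12\sqrt{u\min(t,1-t)}$,

$$\lim_{u\downarrow0}\int_u^{1-u}B(t)\,\big[Q(t+d_u(t))-Q(t-d_u(t))\big]\,dt=0. \tag{3}$$

No monotonicity, continuity or regular variation of $B$ is assumed. When $X\ge0$, (2) and (3) are also necessary and sufficient for the strong law for the single score function $J_n=B$.

Condition (2) makes the two extreme terms negligible. Condition (3) controls displacements of the sample quantiles by about one standard deviation. It is automatic under a doubling hypothesis (Corollary 1), but it can fail although (2) holds and $X$ has all moments (Example 4).

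As in [12], the strong laws come from a Glivenko–Cantelli theorem. In Section 2 the weighted supremum distance is replaced by the mass which a measure gives to the region between $\Gamma_n$ and the diagonal. Section 3 applies the result to product measures. The necessity statements there concern monotone $g$, and either all scores under an envelope or one nonnegative score on one tail. We do not characterize convergence produced by cancellation in a single signed statistic.

## 2. A Glivenko–Cantelli theorem for measures

We work at the endpoint $0$; reflection gives the results at $1$. The letter $N$ always runs through the powers of $2$. The constants $c,C>0$ may change from line to line.

**DEFINITION.** Let $M$ be a Borel measure on $S=(0,1)\times(0,\frac12]$ which is finite on compact subsets of $S$. Fix an integer $k\ge0$, and for $n>k$ put $W_n(t)=\Gamma_n^{-1}(t)\vee\xi_{n,k+1}$. Define the following sets of points $(s,t)\in S$:

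$$R_n^+=\{W_n(t)\le s<t\},\qquad R_n^-=\{k/n<t<s<\Gamma_n^{-1}(t)\},$$

$$Z^\pm(u)=\{t\ge u,\ 0<\pm(t-s)\le\tfrac12\sqrt{ut}\},$$

$$\Delta^+(a,b)=\{a\le s<t\le b\},\qquad \Delta^-(a,b)=\{a<t<s<b\}.$$

For $\varepsilon>0$, with $\sup\emptyset=0$ and $\inf\emptyset=1$, let

$$\gamma_\varepsilon(b)=\sup\{a\in(0,b):M(\Delta^+(a,b))>\varepsilon\},$$

$$\beta_\varepsilon(a)=\inf\{b\in(a,1):M(\Delta^-(a,b))>\varepsilon\}.$$

Recall that $\Gamma_n^{-1}(t)\le s$ if and only if $t\le\Gamma_n(s)$. Thus for $k=0$ the sets $R_n^+$ and $R_n^-$ are the parts, above and below the diagonal, of the region between the diagonal and the graph of $\Gamma_n$.

The functions $\gamma_\varepsilon$ and $\beta_\varepsilon$ are nondecreasing, with $\gamma_\varepsilon(b)\le b$ and $\beta_\varepsilon(a)\ge a$. Moreover

$$M(\Delta^+(a,b))\le\varepsilon\ \text{ if }a>\gamma_\varepsilon(b),\qquad M(\Delta^-(a,b))\le\varepsilon\ \text{ if }b\le\beta_\varepsilon(a). \tag{4}$$

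These masses exceed $\varepsilon$ if $a<\gamma_\varepsilon(b)$ and if $b>\beta_\varepsilon(a)$, respectively.

**THEOREM 1.** (A) *Let $k\ge0$. Then $M(R_n^+)\to0$ w.p. 1 if and only if $M(Z^+(u))\to0$ as $u\downarrow0$ and*

$$\sum_n n^k\gamma_\varepsilon(1/n)^{k+1}<\infty\quad\text{for every }\varepsilon>0. \tag{5}$$

(B) *Let $k\ge1$. Then $M(R_n^-)\to0$ w.p. 1 if and only if $M(Z^-(u))\to0$ as $u\downarrow0$ and*

$$\sum_{n>k} n^k\beta_\varepsilon(k/n)^{k+1}e^{-n\beta_\varepsilon(k/n)}<\infty\quad\text{for every }\varepsilon>0. \tag{6}$$

*In both parts the condition on $Z^\pm$ is necessary even for convergence in probability.*

The proof uses two lemmas and the binomial bounds

$$P(\xi_{nj}\le v)\le(nv)^j,\qquad P(\xi_{n,j+1}>v)\le z^{-j}e^{-(1-z)nv}\quad(0<z<1). \tag{7}$$

The second bound is Markov's inequality applied to $z^{n\Gamma_n(v)}$. The first lemma collects known facts; for part (i) compare Kiefer [4] and Mori [8].

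**LEMMA 1.** *Let $v_n\in[0,1]$ be nonincreasing.*

(i) *If $\sum n^kv_n^{k+1}<\infty$, then w.p. 1 $\xi_{n,k+1}>v_n$ for all large $n$. Otherwise $P(\xi_{n,k+1}<v_n\text{ i.o.})=1$.*

(ii) *Suppose that $nv_n\ge1$ for large $n$. Then $P(\xi_{n,k+1}>v_n\text{ i.o.})=0$ if and only if $\sum n^kv_n^{k+1}e^{-nv_n}<\infty$.*

**PROOF.** (i) The series converges or diverges with $\sum_N(Nv_N)^{k+1}$. If $\xi_{n,k+1}\le v_n$ for some $n\in[N,2N]$, then $\xi_{2N,k+1}\le v_N$. So (7) and Borel–Cantelli give the first assertion. For the second, consider the events that at least $k+1$ of the $\xi_i$, $N/2<i\le N$, are less than $v_N$. They are independent, and for large $N$ their probabilities are at least $c(1\wedge Nv_N)^{k+1}$.

(ii) When $nv_n\to\infty$, this equivalence is the theorem of Wang [11], applied to the variables $1-\xi_i$. The case $k=0$ is due to Klass [5]. In the remaining case $mv_m\le C$ for infinitely many $m$. For large such $m$ we have $1\le nv_n\le2C$ on $m\le n\le2m$, so the series diverges. Also $P(\xi_{m,k+1}>v_m)\ge(1-C/m)^m$, so these events occur infinitely often with positive probability. $\square$

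**LEMMA 2.** *Fix a sign, and suppose that $M(Z^\pm(u))\to0$ as $u\downarrow0$. Let $0<u_N\to0$ and $\sum_N\exp(-Nu_N/160)<\infty$. Then w.p. 1, for all large $N$,*

$$|\Gamma_n^{-1}(t)-t|\le t/4\quad\text{for } n\ge N,\ u_N\le t\le\tfrac12, \tag{8}$$

*and*

$$\sup_{n\ge N}M\big(R_n^\pm\cap\{t\ge u_N\}\big)\to0\quad\text{w.p. 1}. \tag{9}$$

**PROOF.** Ratio bounds like (8) are familiar from [13]; we need uniformity in $n\ge N$. For fixed $s$, the sequence $\Gamma_n(s)$ is a reverse martingale. By Doob's inequality for its exponential, Chernoff's bound at time $N$ applies to the supremum and to the infimum over $n\ge N$. The exponent in that bound is

$$N\int_s^t\frac{t-x}{x(1-x)}\,dx\ \ge\ \frac{N(t-s)^2}{2(s\vee t)}.$$

Hence

$$\begin{aligned}P(\Gamma_n(s)\ge t\text{ for some }n\ge N)&\le e^{-N(t-s)^2/(2t)},&&s<t,\\ P(\Gamma_n(s)\le t\text{ for some }n\ge N)&\le e^{-N(t-s)^2/(2s)},&&t<s.\end{aligned} \tag{10}$$

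Write $K=Nu_N$, which is at least $1$ for large $N$, and put $t_j=(9/8)^ju_N$. If (8) fails at some $t\in[t_j,t_{j+1})$, then for some $n\ge N$

$$\Gamma_n(27t_j/32)\ge t_j\quad\text{or}\quad\Gamma_n(5t_j/4)\le9t_j/8.$$

By (10), the probability that (8) fails is therefore at most

$$2\sum_{j\ge0}\exp\{-(9/8)^jK/160\}\le Ce^{-K/160}.$$

This is summable in $N$, which proves (8).

Under (8), every $(s,t)\in R_n^\pm$ with $n\ge N$ and $t\ge u_N$ satisfies $|t-s|\le t/4$. Put $w=4(t-s)^2/t$. If $w\le u_N$, the point lies in $Z^\pm(u_N)$. Otherwise it lies in one of the sets

$$E_{Nj}=\{(s,t)\in S:\ 0<\pm(t-s)\le t/4,\ \ 2^ju_N<w\le2^{j+1}u_N\},\qquad j\ge0.$$

On $E_{Nj}$ we have $2^{j+1}u_N<2w\le t$, so $E_{Nj}\subset Z^\pm(2^{j+1}u_N)$.

Now $\sup_uM(Z^\pm(u))<\infty$. For small $u$ this follows from the hypothesis, and for $u\ge u_0$ the sets lie in the compact rectangle $[u_0/2,\frac34]\times[u_0,\frac12]$. By (10), a given point of $E_{Nj}$ belongs to $\bigcup_{n\ge N}R_n^\pm$ with probability at most $e^{-Nw/10}\le e^{-2^jK/10}$. Thus, by Fubini's theorem,

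$$Y_N=M\Big(\bigcup_jE_{Nj}\cap\bigcup_{n\ge N}R_n^\pm\Big)$$

satisfies $EY_N\le Ce^{-K/10}$ for large $N$. These expectations are summable, so $Y_N\to0$ w.p. 1. The supremum in (9) is eventually at most $M(Z^\pm(u_N))+Y_N$. $\square$

**PROOF OF THEOREM 1.** *Necessity.* By (4), the sentence following it, and Lemma 1, conditions (5) and (6) are equivalent, respectively, to

$$M(\Delta^+(\xi_{n,k+1},1/n))\to0\ \text{ w.p. 1},\qquad M(\Delta^-(k/n,\xi_{n,k+1}))\to0\ \text{ w.p. 1}. \tag{11}$$

For the second equivalence note that $n\beta_\varepsilon(k/n)\ge k\ge1$. The two triangles are contained in $R_n^+$ and $R_n^-$, so (5) and (6) are necessary.

Next let $n=\lceil2(k+1)/u\rceil$ and $(s,t)\in Z^\pm(u)$. Then

$$t>k/n,\qquad s\le\tfrac34,\qquad ns\ge1,\qquad n|t-s|\le C\sqrt{ns},$$

with $C$ depending only on $k$. With the upper sign, the point belongs to $R_n^+$ exactly when $\Gamma_n(s)\ge t$. With the lower sign, it belongs to $R_n^-$ exactly when $\Gamma_n(s)<t$.

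We claim that this event has probability at least some $c>0$, uniformly over $Z^\pm(u)$ and small $u$. Any sequence of such points with $u\to0$ has a subsequence along which $ns$ tends to infinity or to a finite limit. In the first case the central limit theorem gives a positive lower limit for the probability. In the second, $nt$ stays bounded and $n\Gamma_n(s)$ has a Poisson limit with mean at least $1$. Then both $P(\Gamma_n(s)\ge t)$ and $P(\Gamma_n(s)=0)$ have positive lower limits. This proves the claim.

Put $m(u)=M(Z^\pm(u))<\infty$. The variable $M(Z^\pm(u)\cap R_n^\pm)$ lies in $[0,m(u)]$ and has mean at least $c\,m(u)$. Consequently

$$P\big(M(R_n^\pm)\ge c\,m(u)/2\big)\ge c/2.$$

If $M(R_n^\pm)\to0$ in probability, it follows that $m(u)\to0$.

*Sufficiency in* (A). We choose $u_N$ large enough for Lemma 2, but so small that two triangles of small mass cover the rest of $R_n^+$. Fix $\varepsilon>0$, and write $\gamma=\gamma_\varepsilon$ and $r=k+1$. By (5), the numbers $p_m=2^m\gamma(2^{-m})\le1$ satisfy $\sum p_m^r<\infty$. Put

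$$q_m=2^{-m}\vee\max_{0\le l\le m}2^{-l}p_{m-l}.$$

Then $2^{-m}\le q_m\le1$. Bounding the maximum of the $r$th powers by their sum shows that $\sum q_m^r<\infty$.

For $N=2^m$ let $l=\lfloor\frac14\log_2(1/q_m)\rfloor\le m/4$ and $u_N=2^l/N$. Then $u_N\to0$ and $Nu_N\ge\frac12q_m^{-1/4}$. Hence $\exp(-Nu_N/160)\le Cq_m^r$, and Lemma 2 applies. Furthermore, for large $m$,

$$N\gamma(u_N)=2^lp_{m-l}\le4^lq_m\le q_m^{1/2},\qquad N\gamma(2r/N)\le2^rp_{m-r}.$$

We compensate for the square root by asking for twice as many exceptional observations, a device which goes back to Erdős [2]. By (7),

$$P(\xi_{2N,2r}\le\gamma(u_N))\le Cq_m^r,\qquad P(\xi_{2N,r}\le\gamma(2r/N))\le Cp_{m-r}^r.$$

Both bounds are summable. For $N\le n\le2N$, splitting at $t=2r/N$ gives

$$R_n^+\cap\{t\le u_N\}\ \subset\ \Delta^+(\xi_{2N,r},2r/N)\ \cup\ \Delta^+(\xi_{2N,2r},u_N).$$

By Borel–Cantelli and (4), w.p. 1 each triangle eventually has mass at most $\varepsilon$. Together with (9) this gives $\limsup M(R_n^+)\le2\varepsilon$ w.p. 1, and (A) follows.

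*Sufficiency in* (B). Fix $\varepsilon>0$, and write $\beta=\beta_\varepsilon$ and $\lambda(a)=\beta(a)/a$. We first show that, for every geometric sequence $a_m\downarrow0$ in $(0,1)$,

$$\sum_me^{-\kappa\lambda(a_m)}<\infty\quad\text{for all }\kappa>k. \tag{12}$$

If $k/a_m\le n\le\kappa/a_m$, then $1\le n\beta(k/n)\le\kappa\lambda(a_m)$. The $n$th term of (6) is then at least $n^{-1}e^{-\kappa\lambda(a_m)}$. The sum of $n^{-1}$ over this range tends to $\log(\kappa/k)>0$, and each $n$ lies in a bounded number of the ranges. This proves (12).

Next we show that, for each fixed $j\ge k$, w.p. 1

$$\xi_{n,j+1}\le\beta(j/n)\quad\text{for all large }n. \tag{13}$$

For $j=k$ this is Lemma 1(ii). For $j>k$ choose $\rho>1$ and $\kappa$ with $k<\kappa<j/\rho$. Put $a_m=\rho^{-m}$ and $n_m=\lceil j/(\rho a_m)\rceil$. If the inequality in (13) fails for an $n$ with $a_m\le j/n<\rho a_m$, then $\xi_{n_m,j+1}>\beta(a_m)$. By (7) with $1-z=\kappa\rho/j$, this event has probability at most $Ce^{-\kappa\lambda(a_m)}$. So (13) follows from (12).

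Finally put

$$L=320(k+1),\qquad u_N=\tfrac12\beta(L/N)\wedge N^{-1/2}.$$

By (12) with $\kappa=k+1$, Lemma 2 applies. Let $N\le n\le2N$, with $N$ large. We divide $R_n^-$ according to the size of $t$.

A point with $t\le L/N$ has $j/n<t\le(j+1)/n$ for some $k\le j<2L$, and so lies in $\Delta^-(j/n,\xi_{n,j+1})$. By (13) and (4), each of these triangles has mass at most $\varepsilon$.

The points with $L/N<t\le u_N$ lie in $\Delta^-(L/N,\Gamma_n^{-1}(u_N))$. This triangle also has mass at most $\varepsilon$, because (8) gives $\Gamma_n^{-1}(u_N)\le\frac54u_N\le\beta(L/N)$.

The remaining points are covered by (9). Hence $\limsup M(R_n^-)\le(2L+1)\varepsilon$ w.p. 1. Since $L$ does not depend on $\varepsilon$, (B) is proved. $\square$

**REMARK 1.** Let $k=0$ and $h_\varepsilon(a)=\inf\{b\le1:M(\Delta^+(a,b))>\varepsilon\}$, with $\inf\emptyset=1$. The number of $n$ with $M(\Delta^+(a,1/n))>\varepsilon$ differs from $1/h_\varepsilon(a)$ by at most $1$. Integrating over $a$ shows that (5) is the condition $\int_0^11/h_\varepsilon<\infty$ for all $\varepsilon$. This is the integral test of [12], applied to boundaries determined by $M$.

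**REMARK 2.** By Theorem 1, convergence w.p. 1 is equivalent to convergence in probability together with the corresponding condition in (11), which involves a single order statistic. Kuelbs and Zinn [6] proved reductions of this kind for sums of independent Banach space valued variables. The functionals here need not be convex in $\Gamma_n$.

## 3. Exact strong laws for $T_n$

We first treat the part of (1) coming from $t\le\frac12$, with general envelopes in place of the powers in [12]. Until Theorem 3, integrals without limits extend over $(0,\frac12]$.

**ASSUMPTION 1 (Envelopes).** The function $B\ge0$ is measurable on $(0,\frac12]$. The function $D\ge0$ is finite and left continuous on $(0,1)$, and $\int BD<\infty$. One of the following holds.

*Case A.* $D$ is nonincreasing, $k\ge0$, and $\Psi(t)=\int_0^tB$ is finite for $t\le\frac12$.

*Case B.* $D$ is nondecreasing, $D(0+)=0$, $k\ge1$, and $\Phi(t)=\int_t^{1/2}B$ is finite for $t>0$.

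Let $\mathscr G(D)$ be the set of Borel functions $g$ which are bounded on compact subsets of $(0,1)$ and satisfy $g=O(D)$ at $0$. Put

$$g_n(t)=g(W_n(t))\ \text{ in Case A},\qquad g_n(t)=g(\Gamma_n^{-1}(t))\,1_{\{t>k/n\}}\ \text{ in Case B},$$

and define $D_n$ from $D$ in the same way. Thus $\int J_ng_n$ is the lower half of $T_n$, with the $k$ smallest observations Winsorized in Case A and discarded in Case B. Case A with $k=0$ gives the unmodified statistic.

The requirement $\int BD<\infty$ is needed for a finite limit: without it, Fatou's lemma gives $\int BD_n\to\infty$ w.p. 1.

**THEOREM 2.** *Under Assumption 1 the following are equivalent.*

(a) $\int BD_n\to\int BD$ *w.p. 1.*

(b) *For every $g\in\mathscr G(D)$,*

$$\sup_{|J|\le B}\Big|\int Jg_n-\int Jg\Big|=\int B\,|g_n-g|\to0\quad\text{w.p. 1}.$$

(c) *The condition*

$$\lim_{u\downarrow0}\int_u^{1/2}B(t)\,\big|D(t+\tfrac12\sqrt{ut})-D(t-\tfrac12\sqrt{ut})\big|\,dt=0 \tag{14}$$

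*holds, and for every $\varepsilon>0$, summing over large $n$,*

$$\sum n^k\,P\big(\Psi(1/n)D(\xi)>\varepsilon\big)^{k+1}<\infty\qquad\text{in Case A}, \tag{15}$$

$$\sum n^kv_n^{k+1}e^{-nv_n}<\infty,\quad v_n=P\big(\Phi(k/n)D(\xi)\le\varepsilon\big),\qquad\text{in Case B}. \tag{16}$$

**PROOF.** Let $\nu$ be the measure with $\nu[a,b)=|D(b)-D(a)|$, and let $M(ds,dt)=\nu(ds)B(t)\,dt$. This measure is finite on compact subsets of $S$. Use upper signs in Case A and lower signs in Case B. Integrate first in $s$. Since $\nu$ has only countably many atoms, we get

$$M(R_n^\pm)=\int B\,(D_n-D)^+,\qquad M(Z^\pm(u))=\int_u^{1/2}B(t)\big[D(t\mp\tfrac12\sqrt{ut})-D(t)\big]dt.$$

By the classical Glivenko–Cantelli theorem, w.p. 1 $D_n\to D$ at all continuity points of $D$. Since $(D_n-D)^-\le D$, we have $\int B(D_n-D)^-\to0$ w.p. 1. Thus (a) is equivalent to $M(R_n^\pm)\to0$ w.p. 1, and also to $\int B|D_n-D|\to0$ w.p. 1.

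Similarly $0\le D(t)-D(t\pm\frac12\sqrt{ut})\le D(t)$. By dominated convergence, (14) is therefore equivalent to $M(Z^\pm(u))\to0$. To obtain the equivalence of (a) and (c) from Theorem 1, it remains to identify (11) with (15) or (16).

In Case A, for $b\le\frac12$, we have $M(\Delta^+(a,b))=\int_0^bB(t)[D(a)-D(t)]^+dt$. Hence

$$0\le\Psi(b)D(a)-M(\Delta^+(a,b))\le\int_0^bBD.$$

So the first statement in (11) is equivalent to $\Psi(1/n)D(\xi_{n,k+1})\to0$ w.p. 1. The set $\{s:\Psi(1/n)D(s)>\varepsilon\}$ is an initial interval of $(0,1)$ whose length is nonincreasing in $n$. Lemma 1(i) now gives the equivalence with (15).

In Case B, for $a\le\frac12$, we have $M(\Delta^-(a,b))=\int_a^{1/2}B(t)[D(b)-D(t)]^+dt$. Hence

$$0\le\Phi(a)D(b)-M(\Delta^-(a,b))\le\int B(t)D(t\wedge b)\,dt,$$

and the right side tends to $0$ as $b\downarrow0$. So the second statement in (11) is equivalent to

$$\Phi(k/n)D(\xi_{n,k+1})\to0\quad\text{w.p. 1}. \tag{17}$$

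Taking $a=b$ shows that $\Phi(a)D(a)\to0$, so $v_n\ge k/n$ for large $n$. The $v_n$ are nonincreasing, and Lemma 1(ii) gives the equivalence of (17) with (16).

Clearly (b) implies (a). Assume (a), and let $g\in\mathscr G(D)$. Take $\theta>0$ so small that $|g|\le CD$ on $(0,2\theta]$. W.p. 1 we have $W_n(\theta)\le2\theta$ eventually, and hence

$$\limsup_n\int_0^\theta B|g_n-g|\le2C\int_0^\theta BD.$$

The right side tends to $0$ with $\theta$. On $[\theta,\frac12]$ the function $B$ is integrable, and eventually $g_n=f(\Gamma_n^{-1})$, where $f=g1_{[\theta/2,3/4]}$ is bounded. It is therefore enough to show that w.p. 1 $f(\Gamma_n^{-1})\to f$ in Lebesgue measure.

Here we follow van Zwet [10]. For $\varphi$ continuous on $[0,1]$, w.p. 1 $\varphi(\Gamma_n^{-1})\to\varphi$ uniformly, and

$$\int_0^1|f-\varphi|(\Gamma_n^{-1})=\frac1n\sum_{i=1}^n|f-\varphi|(\xi_i)\to\int_0^1|f-\varphi|.$$

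Let $\varphi$ run through a sequence tending to $f$ in $L_1$. This shows that $f(\Gamma_n^{-1})\to f$ in $L_1$ w.p. 1, and (b) follows. $\square$

**COROLLARY 1.** *Let Assumption 1 hold.*

(A) *In Case A, suppose that $\Psi(2t)=O(\Psi(t))$ or $D(t/2)=O(D(t))$ as $t\downarrow0$. Then (15) alone is equivalent to* (a) *and* (b).

(B) *In Case B, suppose that $\Phi(t/2)=O(\Phi(t))$ or $D(2t)=O(D(t))$ as $t\downarrow0$. Then* (a) *and* (b) *hold.*

**PROOF.** (A) By Fubini's theorem, $\int\Psi\,d\nu\le\int BD$. So for small $\theta$,

$$M\{t/2\le s<t\le\theta\}\le\min\Big\{\int_0^\theta B(t)D(t/2)\,dt,\ \int_{(0,\theta)}\Psi(2s)\,\nu(ds)\Big\}<\infty.$$

Thus $M$ is finite on $\{t/2\le s<t\}$. This set contains every $Z^+(u)$, and the indicators of the $Z^+(u)$ tend to zero pointwise. Hence (14) holds.

(B) Now $\int\Phi\,d\nu=\int BD$. Iterating the doubling hypothesis gives constants $\theta,\alpha,C$ such that, for all $x\ge1$,

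$$M\{t<s<xt\wedge\theta\}\le\min\Big\{\int_0^\theta B(t)D(xt\wedge\theta)\,dt,\ \int_{(0,\theta)}\Phi(s/x)\,\nu(ds)\Big\}\le Cx^\alpha.$$

The case $x=2$ gives (14) as before. Put $Y_N=M(\Delta^-(k/(2N),\,\xi_{N,k+1}\wedge\theta))$. By (7) with $z=\frac12$,

$$\sum_{N>k}EY_N\le\int_{\{t<s<\theta\}}\ \sum_{N>1/(2t)}2^ke^{-Ns/2}\,dM\le C\int_{\{t<s<\theta\}}e^{-s/(4t)}\,dM.$$

The last integral is finite by the polynomial bound above. Hence $Y_N\to0$ w.p. 1. Eventually $M(\Delta^-(k/n,\xi_{n,k+1}))\le Y_N$ for $N\le n\le2N$. This gives the second statement in (11), and hence (16). $\square$

**REMARK 3.** In Case A, (b) implies the trimmed law

$$\int_{k/n}^{1/2}B\,D(\Gamma_n^{-1})\to\int BD\quad\text{w.p. 1}.$$

The converse holds if $\Psi(k/n)=O(\int_{k/n}^{(k+1)/n}B)$, as is true for $B(t)=t^{-b}$ with $b<1$. Indeed, by Scheffé's lemma the trimmed law implies convergence of the integrands in $L_1$. Hence $D(\xi_{n,k+1})\int_{k/n}^{(k+1)/n}B\to0$. The difference $\Psi(k/n)D(\xi_{n,k+1})$ between the Winsorized and trimmed statistics then tends to $0$, which gives (a).

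We now combine the two tails.

**THEOREM 3.** *Let $F$ be any df and $Q=F^{-1}$. Let $B\ge0$ be integrable on $(0,1)$, with $\int_0^1B|Q|<\infty$. Take $g=Q$ in (1). The following are equivalent.*

(a) *$T_n-\mu_n\to0$ w.p. 1 for each of the two choices $J_n=B1_{(0,1/2]}$ and $J_n=B1_{(1/2,1)}$.*

(b) *$T_n-\mu_n\to0$ w.p. 1 for every sequence of measurable functions with $|J_n|\le B$.*

(c) *$\int_0^1B\,|Q(\Gamma_n^{-1})-Q|\to0$ w.p. 1.*

(d) *The convergence in* (c) *holds in probability, and (2) holds.*

(e) *Conditions (2) and (3) hold.*

*If $F$ is carried by $[0,\infty)$, these are also equivalent to the strong law for the single choice $J_n=B$.*

**PROOF.** On $(0,\frac12]$ apply Case A of Theorem 2, with $k=0$ and $D=Q^-$. The function $Q^+$ is monotone and bounded on $(0,\frac34]$. By dominated convergence, its contributions over $(0,\frac12]$ to the integrals in (c) and (3) tend to zero, w.p. 1 in the first case. The lower halves of (2) and (3) are thus equivalent to (15) and (14). Hence the lower halves of (a), (c) and (e) are equivalent. The last assertion of Theorem 1 shows that the lower half of (d) is equivalent to them as well.

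For the upper halves use the variables $1-\xi_i$, the envelope $B(1-t)$, and the left continuous version of $Q^+(1-t)$. This version differs from $Q^+(1-t)$ at only countably many points, which changes neither the integrals nor, w.p. 1, the statistics.

Since (c) implies (b) and (b) implies (a), all five statements are equivalent. If $Q\ge0$, the lower half of (a) always holds, and the last assertion follows. $\square$

**COROLLARY 2.** *In the setting of Theorem 3, suppose that (2) and (3) hold, $|J_n|\le B$, and $J_n\to J$ a.e. Then $T_n\to\int_0^1JQ$ w.p. 1.*

**PROOF.** Combine (b) with dominated convergence for $\mu_n$. $\square$

The first example relates these results to earlier ones. The other three involve weights which are not comparable with any power.

**EXAMPLE 1.** Let $B(t)=t^{-b}$. Suppose first that $b<1$, $k=0$ and $D$ is nonincreasing. By Corollary 1, the strong law with finite limit $\int BD$ holds if and only if

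$$\int t^{-b}D(t)\,dt<\infty\quad\text{and}\quad E\,D(\xi)^{1/(1-b)}<\infty.$$

No novelty is claimed for this power case; compare [7] and [9]. It includes $D(t)=t^{-1+b+\delta}$ for $0<\delta<1-b$, and hence, through Theorem 2(b), the bounds with larger $\delta$.

If $b\ge1$ and $D(t)=t^{-1+b+\delta}$, Corollary 1(B) applies with $k=1$. For step functions $|J_n|\le B$, as in [12], we have $|c_{n1}|\le B(1/n)$. The discarded term $n^{-1}c_{n1}g(\xi_{n1})$ is then $O(\Phi(1/n)D(\xi_{n2}))$, which tends to $0$ by (17). Thus Theorem 2, applied at both endpoints, contains Theorem 3 of [12] for all values of its exponents.

**EXAMPLE 2.** In Case A let $k=0$ and $\Psi(t)=e^{-1/t}$. Condition (15) says that $E\log^+D(\xi)<\infty$. This implies $t\log^+D(t)\to0$, and so $\int B(t)D(t/2)\,dt<\infty$. Hence both $\int BD<\infty$ and (14) hold. The strong law with finite limit $\int BD$ therefore holds exactly when $E\log^+D(\xi)<\infty$.

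**EXAMPLE 3.** In Case B let $B(t)=t^{-2}e^{1/t}$. For small $t$ let $D(t)=\exp\{-at^{-1}\log\log(1/t)\}$, where $a>0$. Then $\int B(t)D(3t/2)\,dt<\infty$, so (14) holds. Solving $\Phi(k/n)D(v_n)=\varepsilon$ gives

$$nv_n=ak\log\log n+o(1).$$

The terms of (16) are therefore of order $n^{-1}(\log\log n)^{k+1}(\log n)^{-ak}$. The strong law with $k$ observations discarded holds if and only if $ak>1$.

**EXAMPLE 4.** This example shows that (14), and hence (3), cannot be omitted. Fix $a>0$, and put $t_j=2^{-j^2}$ and $\eta_j=2^{-j^a}$. Let $D=j!$ on $(t_{j+1},t_j]$ for $j\ge0$. Then $D(\xi)$ has moments of all orders. For $j\ge2$ let $B$ be constant on

$$I_j=[\,t_j(1+\eta_j),\ t_j(1+2\eta_j)\,],\qquad\text{with}\quad\int_{I_j}B=\frac1{j\cdot j!},$$

and let $B=0$ elsewhere. Take $k=0$. Since $\int BD=\sum_{j\ge2}j^{-2}$, we are in Case A.

If $t_j<1/n\le t_{j-1}$, then $\Psi(1/n)\le2/(j\cdot j!)$. For $j>2/\varepsilon$ the $n$th term of (15) is therefore at most $t_{j+1}$. There are at most $1/t_j$ such $n$, and $\sum t_{j+1}/t_j<\infty$. So (15) holds for every $a$.

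For $t\in I_j$ and $u\le t$, the increment of $D$ in (14) equals $j!-(j-1)!$ if $u\ge4(t-t_j)^2/t$, and is zero otherwise. Thus $I_j$ contributes at most $(j-1)/j^2$ to the integral. It contributes exactly this amount if $16\eta_j^2t_j\le u\le t_j$, and nothing unless $2\eta_j^2t_j\le u\le2t_j$. With $x=\log_2(1/u)$, the integral in (14) is consequently

$$\sum_{j:\ j^2\le x\le j^2+2j^a}\frac1j+o(1).$$

This tends to $0$ if $a<2$, to $\frac12\log3$ if $a=2$, and to $\infty$ if $a>2$.

The strong law therefore holds if and only if $a<2$. For $a\ge2$ even the weak law fails, although $\int BD$ is finite and the extreme term tends to zero w.p. 1. For $a<2$ the strong law holds although $\int B(t)D(\theta t)\,dt=\infty$ for every $\theta<1$. So it cannot be obtained by dominated convergence from a linear lower bound for $\Gamma_n^{-1}$.
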